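\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ps}{\PP^{\textnormal{sym}}}
\newcommand{\Ph}{\widehat{\PP}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\erf}{erf}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\title{Discrete orthogonal polynomial ensembles with a wall: total variation asymptotics up to macroscopic windows in a band}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistics of a discrete orthogonal polynomial ensemble with a wall are known on a fixed number of nodes. We treat the whole configuration in growing windows, up to windows of order $N$ nodes. The nodes and the weight are assumed analytic only near an interval around the wall on which the limiting density lies strictly between $0$ and $1$, and the windows stay in a compact part of this interval. For two ensembles with comparable weights, the total variation distance on a dilated interval converges to the distance between the weak limits of their height fluctuations. Heights are taken modulo integers unless the window touches the wall. As a consequence, on the nodes numbered $\ell$ to $\omega\ell$, $1\ll\ell\ll N$, the distance between the ensembles with and without wall has a universal positive limit. For tilings of the half-hexagon and the hexagon we identify the limit on macroscopic windows as well. On its first $L$ nodes the ensemble is within $O(L^3/N^2)$ of a hard-wall sine process of adjusted density. We find the exact asymptotics of this distance when $L\to\infty$ and the density has non-zero second derivative at the wall.
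\end{abstract}

\section{Introduction}
This article compares two probability distributions on particle configurations. Let $X_N\subset\RR$ be a finite set of nodes, symmetric about $0$, and let $w=w_N$ be an even positive weight on it. The ensemble with a wall consists of $k$ particles on the positive nodes, distributed according to
\begin{equation}\label{sym}
\Ps(x_1,\dots,x_k)\propto\prod_i x_i^2w(x_i)\prod_{i<j}(x_j^2-x_i^2)^2 .
\end{equation}
The ensemble without wall consists of $2k$ particles on $X_N$, with
\begin{equation}\label{full}
\Ph(x_1,\dots,x_{2k})\propto\prod_i w(x_i)\prod_{i<j}(x_j-x_i)^2 .
\end{equation}
We label the nodes near $0$ consecutively and symmetrically by the points of $\Lambda=\ZZ+\frac12$, or of $\Lambda=\ZZ$ if $0$ is a node.

Schwerdtfeger \cite{Sch} studied \eqref{sym} under the global analyticity and regularity assumptions of Baik, Kriecherbauer, McLaughlin and Miller \cite{BKMM}. His main results concern a fixed number of nodes. Away from the wall, the correlation functions of the two ensembles agree asymptotically. Next to the wall, if it lies in a band, those of \eqref{sym} are given up to $O(1/N)$ by the hard-wall sine kernel
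\begin{equation}\label{wallsine}
S^0_\theta(s,t)=\frac{\sin\theta(s-t)}{\pi(s-t)}-\frac{\sin\theta(s+t)}{\pi(s+t)},\qquad s,t\in\Lambda,\quad s,t>0 .
\end{equation}

We replace the fixed set of nodes by a growing window $W$ in the band, and correlation functions by the total variation distance $d_W$ between the laws of the configurations in $W$. Our assumptions (Section \ref{assumptions}) concern only an interval around the wall. In outline, the results are these.
\begin{itemize}
\item For ensembles with comparable weights, the limit of $d_W$ equals the distance between the weak limits of the height fluctuations (Theorem \ref{main}). This holds on all scales, including the macroscopic one. Thus the exact particle positions distinguish two ensembles no better than smooth averages of the height do.
\item The wall can be detected from far away. On $W=(\ell,\omega\ell]$ with $1\ll\ell\ll N$, the distance $d_W(\Ps,\Ph)$ tends to a number $\mathcal D(\omega)>0$ that does not depend on the weight, the density or the scale. If the recurrence coefficients converge, there is an explicit positive limit on macroscopic windows too (Theorem \ref{range}).
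\item On the first $L$ nodes the distance from the process \eqref{wallsine}, for a suitable $\theta=\theta_N$, is $O(L^3/N^2)$. If the density has non-zero second derivative at the wall and $L\to\infty$, it is asymptotic to an explicit error function (Theorem \ref{wall}).
\end{itemize}

The closest later work on \eqref{sym} is by Nazarov, Nikitin and Selemenchuk \cite{NNS}, who transfer pointwise kernel limits from \eqref{full} to its Christoffel transforms and treat the Krawtchouk and Hahn weights. The kernel \eqref{wallsine} belongs to the discrete Jacobi family of \cite{BK,BO}. For continuous unitary ensembles, Lambert \cite{Lam} gives kernel asymptotics on mesoscopic scales, and Cai and Taljan \cite{CT} use trace norms to obtain mesoscopic convergence rates in classical cases. These works do not give limits of total variation distances. Our point of view is that of Le Cam's limits of experiments \cite{LeC}. Other borrowed ideas are credited where they occur.

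\medskip\noindent
\textbf{Outline of the paper:} Section \ref{tilings} presents the application to tilings. Section \ref{correlation} collects facts on determinantal laws. The assumptions are in Section \ref{assumptions} and the general results in Section \ref{statements}. These are proved in Section \ref{proofs}, and the tiling results in Section \ref{hexproofs}.

\section{Tilings of the half-hexagon}\label{tilings}
A lozenge tiling of the $(2k,R,R)$-hexagon is a family of $2k$ non-intersecting paths with $2R$ steps $\pm\frac12$, starting and ending at the heights $\pm\frac12,\dots,\pm(k-\frac12)$. A tiling of the $(k,R)$-half-hexagon is a family of $k$ such paths that stay positive.

\begin{fact}[\cite{Joh02,FN}, see {\cite[Proposition 2.1]{Sch}}]
For uniformly random tilings, the heights of the paths after $m$ steps have the law \eqref{full} in the hexagon and \eqref{sym} in the half-hexagon. The nodes are the $s\in\ZZ+n_1$ with $|s|\le\min(n_1,n_2)$, and
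\begin{equation}\label{hahn}
w(s)=\prod_{i=1,2}\frac1{(n_i-s)!\,(n_i+s)!},\qquad n_1=k+\frac{m-1}2,\quad n_2=k+R-\frac{m+1}2 .
\end{equation}
\end{fact}

Let $k\to\infty$ with $m/2k\to\mu_1>0$ and $(2R-m)/2k\to\mu_2>0$. Put
\[
\lambda=\mu_1+\mu_2,\quad \alpha_i=1+\mu_i,\quad \gamma=\mu_1\mu_2-\lambda-1,\quad
\beta=\frac2\lambda\sqrt{(1+\lambda)\mu_1\mu_2}.
\]
The arctic ellipse meets the line under consideration at height asymptotic to $\beta k$. With independent standard normal variables $\xi_j$, define the random distributions
\begin{equation}\label{series}
\widehat{\mathbf g}(\vartheta)=\frac1\pi\sum_{j\ge1}\frac{\xi_j}{\sqrt j}\sin j\vartheta,\qquad
\mathbf g^{\rm sym}(\vartheta)=-\frac{\vartheta}{2\pi}+\frac1\pi\sum_{j\ge1}\frac{\xi_j}{\sqrt j}\sin 2j\vartheta .
\end{equation}

\begin{theorem}\label{hexrange}
Let $0<u_1<u_2<\beta$. Then $d_{(u_1k,u_2k]}(\Ps,\Ph)$ converges to the total variation distance between the laws of the two fields \eqref{series}, restricted to $\{0<\vartheta<\pi/2:u_1<\beta\cos\vartheta<u_2\}$ and taken modulo integer constants. The limit is positive. If $\omega>1$, $\ell\to\infty$ and $\ell=o(k)$, then $d_{(\ell,\omega\ell]}(\Ps,\Ph)\to\mathcal D(\omega)$, with $\mathcal D$ as in Theorem \ref{range}.
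\end{theorem}

\noindent\textbf{Remark.} In \cite{Sch} it is proposed to test a tiling for symmetry by looking at the path next to the axis. Theorem \ref{hexrange} determines how well this can be done from a window far from the axis, since the least possible sum of the two error probabilities is $1-d_W$.

\begin{theorem}\label{hexwall}
Theorem \ref{wall} holds for the half-hexagon with $N=k$ and
\[
\sin^2\frac{\theta_N}2=\frac{(2k+\frac12)(2k+2R-\frac12)}{(2k+m)(2k+2R-m)},\qquad
\kappa=\frac{|2+\gamma(\alpha_1^{-2}+\alpha_2^{-2})|}{64\sqrt{3(1+\lambda)\mu_1\mu_2}} .
\]
\end{theorem}

For example, on the middle line of the regular half-hexagon, $m=R=2k$, the distance from $S^0_{\theta_N}$ on the lowest $L$ sites is asymptotic to $\erf\bigl(L^3/(96k^2)\bigr)$ whenever $L\to\infty$, $L\le k$.

\section{Correlation kernels}\label{correlation}
Let $p_j$ be the orthonormal polynomials of $w$, with recurrence $xp_j=a_{j+1}p_{j+1}+a_jp_{j-1}$, $a_j>0$. Put $\bp=\sqrt{a_{2k}}\,(p_{2k},p_{2k-1})^T$. The ensembles \eqref{full} and \eqref{sym} are determinantal, with kernels
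\begin{equation}\label{CD}
\Kh(x,y)=\sqrt{w(x)w(y)}\,\frac{\det(\bp(x),\bp(y))}{x-y},\qquad K(x,y)=\Kh(x,y)-\Kh(x,-y).
\end{equation}
The first is the Christoffel--Darboux formula. The second is \cite[Theorem 3.1]{Sch}, credited there to Forrester. Diagonal values are always understood as limits. For a function $\Phi$, odd in the second formula, we write
\[
S[\Phi](s,t)=\frac{\sin(\Phi(s)-\Phi(t))}{\pi(s-t)},\qquad S^0[\Phi](s,t)=S[\Phi](s,t)-S[\Phi](s,-t).
\]

For any complex matrix $T$ on a finite set $W$ define
\[
\PP_T(\xi)=(-1)^{|W\setminus\xi|}\det(T-1_{W\setminus\xi}),\qquad \xi\subset W .
\]
If $0\le T\le1$, this is the determinantal law with kernel $T$. We write $\|\cdot\|$ for the total variation norm of a measure, so that distances are half norms, and $\|\cdot\|_1$ for the trace norm.

\begin{lemma}\label{growth}
If $0\le T\le1$ and $\Delta$ is any complex matrix, then $\|\PP_{T+\Delta}\|\le e^{18\|\Delta\|_1}$. Hence, for $\|\Delta\|_1$ bounded, each derivative of $\Delta\mapsto\PP_{T+\Delta}$ is bounded independently of $T$ and $W$.
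\end{lemma}
\begin{proof}
The measure $\PP_T$ is affine along rank one directions. So for Hermitian $T'$ with eigenvalues $\lambda_j$, it is a combination of the laws of projections onto sets $E$ of eigenvectors, with coefficients $\prod_{j\in E}\lambda_j\prod_{j\notin E}(1-\lambda_j)$. Therefore
\[
\|\PP_{T'}\|\le\prod_j\bigl(1+2\,{\rm dist}(\lambda_j,[0,1])\bigr)\le e^{2\|T'-T\|_1}.
\]
The last step compares the diagonals of $T'$ and $T$ in an eigenbasis of $T'$. Now write $\Delta=\sum z_jv_jv_j^*$ with unit vectors $v_j$ and complex $z_j$, $\sum|z_j|\le2\|\Delta\|_1$. Then $\PP_{T+\Delta}$ is affine in each $z_j$. The coefficient of $\prod_{j\in E}z_j$ is an alternating sum of values at $z\in\{0,1\}^E$, so its norm is at most $(1+e^2)^{|E|}\le9^{|E|}$. Summing gives the bound, and Cauchy's estimates give the rest.
\end{proof}

In particular $d_W\le C\|T-T'\|_1$ for two Hermitian correlation kernels. A sharp inequality of this kind for fermionic Gaussian states is due to Bittel, Mele, Eisert and Leone \cite{BMEL}.

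\begin{lemma}\label{trace}
Let $J$ be a compact interval, $L\ge1$ and $W\subset\Lambda\cap LJ$. If $|\chi_1|,|\chi_2|\le1$, the matrix $L^{-1}\chi_1(s)\chi_2(t)r(s/L,t/L)$ on $W$ has trace norm at most $C\|r\|_{C^2(J^2)}$, where $C$ depends only on the length of $J$.
\end{lemma}
\begin{proof}
Integrating from a corner of $J^2$ writes $r(u,v)$ as a superposition of functions $1_{u\ge u'}1_{v\ge v'}$ with total mass $O(\|r\|_{C^2})$. Each gives a rank one matrix of norm at most $|W|/L$.
\end{proof}

\section{Analytic assumptions}\label{assumptions}
\subsection{Nodes, weight and density}
The sets $X_N$ lie in a fixed bounded interval, and $2k<|X_N|=O(N)$. We fix an interval $I=(-\beta,\beta)$, called the band, and a complex neighbourhood $\mathcal U$ of it. It need not be a maximal band. A holomorphic function is called \emph{real} if it is real on the real axis. The following are required on each compact subset of $\mathcal U$ for large $N$.
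\begin{enumerate}
\item[(A1)] \emph{The nodes.} There are odd real holomorphic functions $\nu_N$ such that the nodes are the real solutions of $\nu_N(x)\in\Lambda$. Moreover $\nu_N/N\to\nu$ uniformly, and $\nu'>0$ on $I$.
\item[(A2)] \emph{The weight.} At the nodes $w=e^{-Q_N}$, where $Q_N$ is even and real holomorphic, and $Q_N/N\to Q$ uniformly.
\item[(A3)] \emph{The density.} There is a continuous $\rho:I\to(0,1)$ such that the expected number of particles of $\Ph$ in any compact interval $I'\subset I$ is $N\int_{I'}\rho\,\dd\nu+o(N)$.
\end{enumerate}
We identify a node $x$ with its label $s=\nu_N(x)$ and put $\varrho=\rho\circ\nu^{-1}$. This function will turn out to be analytic. We fix $u_*>0$ in $\nu(I)$. \emph{All windows below are sets of labels contained in $(0,u_*N]$.}

\smallskip\noindent
\textbf{Remark.} The assumptions of \cite{Sch}, with $0$ in a band, imply (A1)--(A3). There $\nu_N(x)=2N\int_0^x\rho^0$, and $w(x)=e^{-2NV_{2N}(x)}\prod_{y\ne x}|x-y|^{-1}$. The function $\pi\nu_N'(z)\prod_y(z-y)/\cos\pi\nu_N(z)$ is holomorphic and zero-free near $I$, and has modulus $\prod_{y\ne x}|x-y|$ at a node $x$. The logarithm of its modulus, divided by $N$, is harmonic and converges in $L^1_{\rm loc}$, hence locally uniformly. This gives (A2). Condition (A3) follows from \cite[Lemma 7.13]{BKMM}, by which $\Kh(y,y)=\rho(x)+O(1/N)$ for nodes $y=x+O(1/N)$ in a band.

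\smallskip
Two weights $w,\tilde w$ on the same nodes, with the same $k$, are called \emph{comparable} if both satisfy (A1)--(A3), $\log(w/\tilde w)$ is bounded on $X_N$, and $Q_N-\tilde Q_N$ is locally bounded on $\mathcal U$, uniformly in $N$. The case $w=\tilde w$ is allowed.

\subsection{Height functions}
Fix $J=[u_1,u_2]$ with $0\le u_1<u_2$, and let $L=L_N\to\infty$. The height function of the window $W=\Lambda\cap(u_1L,u_2L]$ is
\[
H_N(u)=\#\{\text{particles in }(u_1L,uL]\},\qquad u\in J .
\]
We regard it as a distribution on $(u_1,u_2)$, modulo integer constants if $u_1>0$. Precisely, choose $\varphi_0,\varphi_1,\ldots$ with dense span in $C_c^\infty(u_1,u_2)$, such that $\int\varphi_0=1$ and $\int\varphi_j=0$ for $j\ge1$. The pairings with the $\varphi_j$ define a point of
\[
\Omega_J=(\RR/\ZZ)\times\RR^{\mathbb N}\quad(u_1>0),\qquad\Omega_J=\RR\times\RR^{\mathbb N}\quad(u_1=0),
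\]
and these groups carry the product topology.

The \emph{wall field} $\bh$ is the centred Gaussian distribution on $(0,\infty)$ with covariance
\begin{equation}\label{wallcov}
\frac1{2\pi^2}\log\frac{u+v}{|u-v|}.
\end{equation}
For $u_1>0$, the \emph{free field} is the random element of $\Omega_J$ whose pairings with test functions of integral zero are centred Gaussian with covariance kernel $-(2\pi^2)^{-1}\log|u-v|$, and whose coordinate in $\RR/\ZZ$ is uniform and independent of them.

\section{Statement of the results}\label{statements}
Conditions (A1)--(A3) are assumed throughout.

\begin{theorem}\label{main}
Let $\PP$ and $\tilde\PP$ be ensembles with comparable weights. Each may be of type \eqref{sym} or \eqref{full} if $u_1>0$, and both are of type \eqref{sym} if $u_1=0$. Let $W=\Lambda\cap(u_1L,u_2L]$, where $L\to\infty$ and $u_2L\le u_*N$. There are deterministic $m_N\in\Omega_J$ such that $H_N-m_N$ is tight under both ensembles. If, for any such centring and along any subsequence, the two laws of $H_N-m_N$ converge weakly to $\QQ$ and $\tilde\QQ$, then along that subsequence
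\[
d_W(\PP,\tilde\PP)\longrightarrow\tfrac12\|\QQ-\tilde\QQ\| .
\]
\end{theorem}

Weak convergence by itself gives only the lower bound. The limits are not assumed to be Gaussian. The next theorem evaluates them for the pair $\Ps,\Ph$ with the same weight. For $\omega>1$ let $\mathcal D(\omega)$ be the total variation distance between the wall field and the free field in $\Omega_{[1,\omega]}$.

\begin{theorem}\label{range}
\begin{enumerate}
\item For integers $1\le\ell<\ell'\le u_*N$ we have $d_{(\ell,\ell']}(\Ps,\Ph)\le C(\ell'-\ell)/\ell$.
\item If $\omega>1$, $\ell\to\infty$ and $\ell=o(N)$, then $d_{(\ell,\omega\ell]}(\Ps,\Ph)\to\mathcal D(\omega)$. The function $\mathcal D$ is positive, tends to $1$ as $\omega\to\infty$, and satisfies
\[
\mathcal D(\omega)=\frac{\omega-1}{4\pi}+O\bigl((\omega-1)^2\bigr),\qquad\omega\downarrow1 .
\]
\item Suppose also that $a_{2k+j}\to\beta/2$ for every fixed integer $j$, and let $0<u_1<u_2\le u_*$. Then $d_{(u_1N,u_2N]}(\Ps,\Ph)$ converges to the total variation distance in $\Omega_J$ between the fields \eqref{series}, where $\vartheta\in(0,\pi/2)$ is given by $\nu(\beta\cos\vartheta)=u$. The limit is positive.
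\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} For a bounded number of nodes at macroscopic distance from the wall, part 1 is the $O(1/N)$ agreement in bands found in \cite{Sch}.

\smallskip
Finally, let $\zeta_N$ be the value of $\nu_N$ at the smallest positive zero of $p_{2k}$. For $\theta\in[0,\pi]$ let $d_N(L,\theta)$ be the distance on the first $L$ positive nodes between $\Ps$ and the process with kernel $S^0_\theta$.

\begin{theorem}\label{wall}
Let $\theta_N=\pi/(2\zeta_N)+O(N^{-2})$ and $\kappa=\pi|\varrho''(0)|/(32\sqrt3)$. Then $\theta_N\to\pi\rho(0)$, and for large $N$
\begin{equation}\label{upper}
d_N(L,\theta_N)\le CL^3/N^2,\qquad 1\le L\le u_*N .
\end{equation}
If $\kappa\ne0$, then for every sequence $L\to\infty$ with $L\le u_*N$,
\begin{equation}\label{profile}
d_N(L,\theta_N)\sim\erf\Bigl(\frac{2\kappa L^3}{N^2}\Bigr),\qquad
\min_\theta d_N(L,\theta)\sim\erf\Bigl(\frac{\kappa L^3}{N^2}\Bigr).
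\end{equation}
\end{theorem}

\noindent\textbf{Remark.} For fixed $L$, \eqref{upper} gives all occupation probabilities, and the distribution function of the leftmost particle, up to $O(N^{-2})$. In the setting of \cite{Sch}, comparing \cite[Lemma 7.13]{BKMM} with \eqref{kernel} below shows that $\theta_N=\pi\rho(0)+O(1/N)$. This recovers \cite[Theorem 5.2]{Sch}. The $j$th node there has label $j+\frac12$, so $i+j$ in its kernel should read $i+j+1$.

\section{Proofs of the general results}\label{proofs}
Constants $c,C>0$ do not depend on $N$, which is taken large. We first find the form of the kernel. We then show that every determinantal law of this form is close to a linear combination of exponential tilts of one reference process.

\subsection{The kernel in the band}
\begin{prop}\label{structure}
There are a complex neighbourhood $\mathcal N$ of $[-u_*,u_*]$ and odd real holomorphic functions $\Phi_N$ on $N\mathcal N$, with $\Phi_N'(Nu)\to\pi\varrho(u)$ uniformly on $\mathcal N$, such that the following hold.
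\begin{enumerate}
\item With $e_s=(\cos\Phi_N(s),\sin\Phi_N(s))^T$,
\begin{equation}\label{kernel}
\Kh(s,t)=S[\Phi_N](s,t)+N^{-1}\det\bigl(e_s,E_N(s/N,t/N)e_t\bigr).
\end{equation}
The $2\times2$ matrices $E_N$ are holomorphic and uniformly bounded on $\mathcal N^2$. Only the lower left entry of $E_N(0,0)$ can be non-zero.
\item As a function of $s=\nu_N(x)$, $\sqrt{\nu_N'}\,e^{-Q_N/2}p_{2k}$ is a constant multiple of $e^{\eta_N(s/N)}\cos\Phi_N(s)$, with $\eta_N$ even, holomorphic and uniformly bounded.
\item For comparable weights, $\Phi_N(Nu)-\tilde\Phi_N(Nu)$ is uniformly bounded on $\mathcal N$.
\end{enumerate}
\end{prop}

We work in a thin rectangle around a compact subinterval of $I$, on which $\Re\nu_N'\ge cN$. Write $z=x+iy$ and $f^\#(z)=\overline{f(\bar z)}$. Let $q=\pm e^{2\pi i\nu_N}$, with the sign for which $q=1$ exactly at the nodes. Define the vectors
\[
A=(2\pi\nu_N')^{1/2}e^{-Q_N/2}\bp,\qquad
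B=(2\pi\nu_N')^{-1/2}e^{Q_N/2}\sum_{x'\in X_N}\frac{\bp(x')w(x')}{z-x'} .
\]
Then
\begin{equation}\label{AB}
\det(A,B)=1,\qquad |A|\,|B|\le C/|y| .
\end{equation}
The identity follows from the Christoffel--Darboux formula and orthogonality. For $i\le j$, orthogonality also gives $p_i(z)\sum p_jw/(z-x')=\sum p_ip_jw/(z-x')$, which has modulus at most $1/|y|$. As $a_{2k}$ is bounded, this bounds three of the products $A_iB_j$. The determinant bounds the fourth.

\begin{lemma}\label{order}
The function $\phi(x)=\pi\int_0^x\rho\,\dd\nu$ is analytic on $I$. In a small disc centred at any point of $I$,
\[
N^{-1}\log|A|\to|\Im\phi|\quad(y\ne0),\qquad \bigl|N^{-1}\log|A|\bigr|\le C(1+|\log|y||).
\]
\end{lemma}
\begin{proof}
The zeros of $p_{2k}$ are the eigenvalues of $\Kh x\Kh$ on the range of $\Kh$. Since $[x,\Kh]$ has rank two, ${\rm tr}(\Kh x\Kh)^j-{\rm tr}(x^j\Kh)=O(1)$ for fixed $j\ge1$. Pass to a subsequence along which the zero counting measure, divided by $N$, converges to a measure $\mu$. By (A3), $\mu=\rho\,\dd\nu$ on $I$. Let $e^{Nl_N}$ be the leading coefficient of $\sqrt{a_{2k}}p_{2k}$. We may assume $l_N\to l\in[-\infty,\infty]$.

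By interlacing, $|p_{2k-1}/p_{2k}|\le a_{2k}/|y|$. Hence
\[
N^{-1}\log|A|-l_N\to h(z):=\int\log|z-x'|\,\dd\mu(x')-\tfrac12\Re Q(z)
\]
off the axis, with the majorant $C(1+|\log|y||)$, and so in $L^1$. The function $h$ is continuous in the disc. We claim that $h+l=0$ on its real diameter.

If $h+l<0$ at a real point, the submean inequality makes $A$, and then $A'$, exponentially small near that point. Then $\Kh(x,x)=\det(A',A)/(2\pi\nu_N')\to0$ at the nodes nearby, contradicting $\rho>0$.

Suppose $h+l>0$ at a real point. The function $\tilde B=(1-q)B$ is holomorphic, and $|\tilde B|\le Ce^{CN|y|}/(|y||A|)$ by \eqref{AB}. The submean inequality on small discs makes $\tilde B$ and $\tilde B'$ exponentially small nearby. At a node $\tilde B=-iA$. Differentiating $\det(A,\tilde B)=1-q$ there gives
\[
\Kh(x,x)=1+\det(\tilde B,\tilde B')/(2\pi\nu_N')\to1,
\]
contradicting $\rho<1$.

So $l$ is finite and the claim holds. By Schwarz reflection, $h+l$ is the imaginary part of a real holomorphic function in the upper half disc. Since $h$ is even in $y$ and has Laplacian $2\pi\mu$, the derivative of this function is $\pi\rho\nu'$. The limit therefore does not depend on the subsequence.
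\end{proof}

We remove the poles of $B$ by an interpolating factor, as is done in \cite{BKMM}. Put $F=B+iqA/(1-q)$. The residues cancel, so $F$ is holomorphic. Since $F^\#=B+iA/(1-q)$,
\begin{equation}\label{Fid}
F^\#-F=iA,\qquad F-qF^\#=(1-q)B,\qquad\det(F^\#,F)=i .
\end{equation}
The next lemma replaces the global Riemann--Hilbert analysis. Its averaging step is in the spirit of Domar's theorem on subharmonic minorants \cite{Dom}.

\begin{lemma}\label{bounded}
Each $x_0\in I$ has a fixed complex neighbourhood on which $|F||F^\#|\le C$.
\end{lemma}
\begin{proof}
As $0<\rho<1$, we have $cy\le\Im\phi\le\pi\Im\nu-cy$ near $x_0$ for $y\ge0$. By Lemma \ref{order} and \eqref{AB}, the positive part of the subharmonic function $N^{-1}\log|F|+\Im\phi$ tends to zero off the axis and has an integrable majorant. The submean inequality gives
\begin{equation}\label{crude}
\log|F|\le-N\Im\phi+o(N)
\end{equation}
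uniformly on some disc $|z-x_0|\le4r$. Consider the subharmonic functions
\[
v_0=\log(|F||F^\#|),\qquad v_1=\max\{\log|F|^2,\ \log(|q||F^\#|^2)\}.
\]
They agree on the real axis. The function $v_0$ is even in $y$, and $v_0\ge0$ by \eqref{Fid}. For $y\ge0$ there are $\varepsilon_N\to0$ and $C_1$ such that
\begin{equation}\label{three}
v_1\le N(\varepsilon_N-2cy),\qquad v_0\le v_1+C_1Ny,\qquad v_1\le-1\ \Rightarrow\ v_0\le\log(C_1/y).
\end{equation}
For the implication, note that $v_1\le-1$ and $v_0\ge0$ give $|F|\le|F^\#|/e$ and $|qF^\#|\le|F|/e$. Then \eqref{Fid} yields $|F||F^\#|\le C|A||B|$, and \eqref{AB} applies.

Fix a real $x_1$ with $|x_1-x_0|\le2r$. For a small constant $\delta\le c/(2r)$ put
\[
\chi(x)=\delta N(x-x_1)^2,\qquad m=\max_{|x-x_1|\le r}(v_0(x)-\chi(x))\ge0 .
\]
The harmonic function $m+\delta N\Re(z-x_1)^2-cNy$ dominates $v_1$ on the boundary of the upper half disc of radius $r$ about $x_1$, once $\varepsilon_N\le\delta r^2$. So in this half disc
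\begin{equation}\label{barrier}
v_1(x+iy)\le m+\chi(x)-cNy .
\end{equation}
Let $m$ be attained at $x_*$, and put $m_*=v_0(x_*)=m+\chi(x_*)\le N\varepsilon_N$. In particular $x_*-x_1\to0$.

Suppose $m_*\ge1$. Consider the circle about $x_*$ of radius $\Gamma m_*/N=o(1)$, where $\Gamma$ is a large constant and $\delta$ is chosen so that $2\delta r\Gamma\le1$. On it, \eqref{barrier} gives $v_1(x+i|y|)\le2m_*-cN|y|$. Where $|y|\ge3m_*/(cN)$, \eqref{three} gives $v_0\le\log(CN)$. The rest is a fraction at most $3/(c\Gamma)$ of the circle, and there $v_0\le(2+3C_1/c)m_*$. For $\Gamma$ large in terms of $c$ and $C_1$, the submean inequality gives $m_*\le m_*/2+\log(CN)$. Thus in all cases $m\le m_*\le C\log N$.

Now \eqref{barrier} at $x=x_1$ shows that $v_1\le C\log N-cNy$ for $|x-x_0|\le2r$, $0\le y\le r$. By \eqref{three}, $v_0\le\log(C_1/|y|)$ outside a strip of width $O(N^{-1}\log N)$, and $v_0=O(\log N)$ inside it. So $v_0$ has bounded integral over this rectangle and its reflection. A last use of the submean inequality proves the lemma.
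\end{proof}

\begin{proof}[Proof of Proposition \ref{structure}]
By Lemma \ref{bounded}, all products $F_iF_j^\#$ are bounded on a fixed rectangle around any compact symmetric subinterval of $I$. On the axis $1\le2|F_1||F_2|$ by \eqref{Fid}. Hence $\Re(F_1F_1^\#)\ge c$ on a thinner rectangle.

Let $\Sigma={\rm diag}(1,-1)$. Parity gives $A(-z)=\Sigma A(z)$, $B(-z)=-\Sigma B(z)$, and so $F(-z)=-\Sigma F^\#(z)$. We can therefore write $F_1=\pm ie^{\eta_N+i\phi_N}$, with $\eta_N,\phi_N$ real holomorphic, $\eta_N$ even and bounded, and $\phi_N$ odd. The vector $G=Fe^{-i\phi_N}=\pm ie^{-\eta_N}FF_1^\#$ is bounded, and $\det(G^\#,G)=i$. Thus $\log|F|=-\Im\phi_N+O(1)$. Applying \eqref{crude} at $z$ and $\bar z$ gives $\Im\phi_N/N\to\Im\phi$ uniformly, so $\phi_N'/N\to\pi\rho\nu'$.

By \eqref{Fid},
\[
A=M\,(\cos\phi_N,\sin\phi_N)^T,
\]
where $M$ is the bounded real holomorphic matrix with columns $-2\Im G$ and $-2\Re G$ on the axis. It satisfies $\det M=-2$, $M_{12}=0$, $M_{11}=\mp2e^{\eta_N}$ and $M(-z)=\Sigma M(z)\Sigma$.

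Let $x_N$ be the inverse of $\nu_N/N$. Put $\Phi_N(s)=\phi_N(x_N(s/N))$, and regard $M,\eta_N$ as functions of $u=s/N$. This gives part 2. Substituting in \eqref{CD} gives \eqref{kernel} with
\[
E_N(u,v)=\frac{1-j(u,v)M(u)^{-1}M(v)}{\pi(u-v)},\qquad
j(u,v)=\frac{(u-v)\sqrt{x_N'(u)x_N'(v)}}{x_N(u)-x_N(v)} .
\]
Here $j=1+O((u-v)^2)$. So $E_N$ is bounded and holomorphic, and $\pi E_N(0,0)=M(0)^{-1}M'(0)$. As $M$ is lower triangular with even diagonal and odd $M_{21}$, part 1 follows.

For part 3, the quantity $\sum_{j<2k}|p_j(z)|^2$ is the maximum of $|p(z)|^2/\sum|p|^2w$ over polynomials of degree less than $2k$. It changes by a bounded factor when $w$ is replaced by $\tilde w$. On the other hand,
\[
2\pi|\nu_N'e^{-Q_N}|\sum_{j<2k}|p_j(z)|^2=\frac{\det(A(z),A(\bar z))}{2iy}
=\frac{\sinh2\Im\phi_N}{y}+O(\cosh2\Im\phi_N).
\]
Since $\Im\phi_N\ge cNy$ for $y>0$, the error is at most half of the first term in a thin enough rectangle. So the logarithms of $\sinh2\Im\phi_N$ and $\sinh2\Im\tilde\phi_N$ differ by $O(1)$, and $\Im(\phi_N-\tilde\phi_N)$ is bounded. Both functions vanish at $0$, and part 3 follows after shrinking the rectangle.
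\end{proof}

\subsection{A reference process and its tilts}
Let $L=L_N\to\infty$. A \emph{phase} is a sequence of smooth odd real functions $\Phi$ on $\RR$ with
\[
c\le\Phi'\le\pi-c,\qquad|\Phi^{(j+1)}|\le C_jL^{-j}\quad(j\ge1).
\]
If $u_2L\le u_*N$, the restriction of $\Phi_N$ to $[-u_2L,u_2L]$ extends to a phase: join $\Phi_N'$ to the constant $\pi/2$ by a smooth cutoff on scale $L$. We call a quantity \emph{negligible} if it is $O(L^{-j})$ for every $j$.

Let $\mathcal G$ be the space of real functions with Fourier transform in $C_c^\infty(\RR\setminus\{0\})$. Split $\psi\in\mathcal G$ into its positive and negative frequency parts $\psi_\pm$, and put $g_\psi=2i(\psi_+-\psi_-)\in\mathcal G$. Then $|D|g_\psi=2\psi'$, where $|D|=(-\partial^2)^{1/2}$. If $\psi$ is odd, $g_\psi$ is even. We write $\psi^L(s)=\psi(s/L)$.

\begin{lemma}\label{tilt}
For each phase there are orthogonal projections $\Pi$ on $\ell^2(\Lambda)$, commuting with $s\mapsto-s$, with the following property. For $\psi\in\mathcal G$, the orthogonal projection onto $\exp(g_\psi^L/2)\,{\rm Ran}\,\Pi$ differs negligibly in operator norm from $S[\Phi+\psi^L]$. This is uniform over bounded real multiples of $\psi$.
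\end{lemma}
\begin{proof}
Let $\mathsf H$ have entries $1/(2\pi i(s-t))$ off the diagonal and $0$ on it. It is the Fourier multiplier with symbol $(\xi-\pi)/2\pi$ on $(0,2\pi)$. So if $b\in L^2(\RR)$ has spectrum in $[0,2\pi]$, then
\begin{equation}\label{saw}
\mathsf Hb=\frac{b'}{2\pi i}-\frac b2\qquad\text{on }\Lambda .
\end{equation}
Put $\Psi=\Phi+\psi^L$, $f=g_\psi^L$ and
\[
T_\psi=S[\Psi]=e^{i\Psi}\mathsf He^{-i\Psi}-e^{-i\Psi}\mathsf He^{i\Psi}+\Psi'/\pi .
\]

Let $\Theta=e^{2i\Phi}$ and $\Theta_0=\Theta*\chi$, where $\hat\chi\in C_c^\infty(c,2\pi-c)$ equals $1$ near $[2c,2\pi-2c]$. By Taylor's formula, $\Theta(s-r)/\Theta(s)$ is $e^{-2i\Phi'(s)r}$ times a polynomial in $r$ with constant term $1$, up to $O(L^{-j}(1+|r|)^{C_j})$, for any $j$. Integrating against $\chi$ shows that $\Theta-\Theta_0$ is uniformly negligible. So are its first two derivatives, because all higher ones are bounded.

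Take a real finitely supported unit vector $(y_t)$, and let $h(s)=e^{f(s)/2}\sum_tS[\Phi](s,t)y_t$ for $s\in\RR$. Then
\[
e^{i\Psi(s)}h(s)=e^{2i\psi_+(s/L)}\sum_t\frac{\Theta(s)-\Theta(t)}{2\pi i(s-t)}\,e^{-i\Phi(t)}y_t .
\]
Replace $\Theta$ by $\Theta_0$. By the Paley--Wiener theorem the sum then has spectrum in $[0,2\pi-c]$. Replace the exponential in front by its Taylor polynomial in $\psi_+$ of degree $\lfloor c'L\rfloor$, which has spectrum in $[0,c]$ for small $c'$. These replacements change the function and its derivative negligibly in $\ell^2(\Lambda)$. Indeed, since $\mathsf H$ is bounded, the matrix $(\epsilon(s)-\epsilon(t))/(s-t)$ and its $s$-derivative have operator norm $O(\|\epsilon\|_{C^2})$.

So \eqref{saw} holds for $b=e^{i\Psi}h$ up to a negligible error. Inserting it and its complex conjugate in the formula for $T_\psi$ gives $T_\psi h=h$ up to a negligible error. Hence $(1-T_\psi)e^{f/2}T_0$ is negligible. The matrix $1-S[\Phi]$ is the conjugate of $S[\pi s-\Phi]$ by alternating signs. The same result for the phase $\pi s-\Phi$ and for $-\psi$ therefore shows that $T_\psi e^{-f/2}(1-T_0)$ is negligible.

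In particular $T_0^2-T_0$ is negligible, and so is $T_0-\Pi$ for $\Pi=1_{(1/2,\infty)}(T_0)$. Up to negligible errors, $T_\psi$ is the identity on $e^{f/2}{\rm Ran}\,\Pi$ and zero on its orthogonal complement $e^{-f/2}\ker\Pi$.
\end{proof}

\begin{fact}[\cite{Buf}]\label{mult}
Consider the determinantal process of an orthogonal projection $\Pi$ on a countable set, and a real summable function $f$. Multiplying its law by $\exp\sum_{s\in\xi}f(s)$ and normalising gives the determinantal process of the orthogonal projection onto $e^{f/2}{\rm Ran}\,\Pi$.
\end{fact}

The \emph{free reference process} has kernel $\Pi$ on $\Lambda$. The \emph{wall reference process} has kernel $\Pi(s,t)-\Pi(s,-t)$ on the positive labels, which represents $\Pi$ on odd functions. For the latter we take $\psi$ odd and $g$ even. For a real Schwartz function $g$ let $Y(g)$ be the centred sum $\sum_{s\in\xi}g(s/L)$.

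\begin{lemma}\label{clt}
In the free case the variables $Y(g)$ converge jointly to centred Gaussian variables, linear in $g$, of variance $\frac1{2\pi}\int g|D|g$. In the wall case the variance is half of this. For $g\in\mathcal G$ the Laplace transforms converge. The mean of the uncentred sum is, up to $o(1)$,
\[
\frac1\pi\int_\RR g^L\Phi'\quad\text{(free)},\qquad\frac1\pi\int_0^\infty g^L\Phi'-\frac{g(0)}4\quad\text{(wall)}.
\]
\end{lemma}
\begin{proof}
We differentiate along the tilt, as in \cite{Joh98}. For $g=g_\psi$, Lemma \ref{tilt} and Fact \ref{mult} give in the free case
\[
\frac{\dd}{\dd\tau}\log\EE e^{\tau Y(g)}=\frac{\tau}{\pi L}\sum_sg(s/L)\psi'(s/L)+o(1)\to\frac\tau{2\pi}\int g|D|g ,
\]
locally uniformly in real $\tau$. In the wall case the sum is over $s>0$. The reflected part of the kernel then adds the imaginary part of a sum $L^{-1}\sum_{s>0}e^{2i\Phi(s)}b(s/L)$ with $b$ a Schwartz function. Summation by parts shows that this tends to $0$.

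Off the diagonal, $|S[\Phi]|$ and $|S^0[\Phi]|$ are at most $2/(\pi|s-t|)$. The variance is half the squared Hilbert--Schmidt norm of the commutator of $g^L$ with the projection. So for every Schwartz function $g$,
\[
\limsup{\rm Var}\,Y(g)\le C\iint\Bigl(\frac{g(u)-g(v)}{u-v}\Bigr)^2\dd u\,\dd v=C'\int g|D|g .
\]
As $\mathcal G$ is dense for this norm, the convergence extends to all $g$. Joint convergence follows by linearity.

The free mean follows from Poisson summation. The wall mean is
\[
\frac12\sum_{s\in\Lambda}g(s/L)\Bigl(\frac{\Phi'(s)}\pi-\frac{\sin2\Phi(s)}{2\pi s}\Bigr)+o(1).
\]
Write $\sin2\Phi(s)=\Im(\Theta(s)-\Theta(0))$. Replacing $\Theta$ by $\Theta_0$ shows that Poisson summation again turns the sum into an integral. The oscillating part is a Dirichlet integral and contributes $-g(0)/4+o(1)$.
\end{proof}

\subsection{From heights to configurations}
Fix $J=[u_1,u_2]$ and a phase $\Phi$. Let $W=\Lambda\cap(u_1L,u_2L]$ and $\tilde J=J\cup(-J)$. For complex $r\in C^2(\tilde J^2)$ define a matrix on $W$ by
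\begin{equation}\label{Kr}
K[r](s,t)=S^0[\Phi](s,t)+\frac1L\sum_{\sigma,\tau=\pm1}\sigma\tau\,e^{i\sigma\Phi(s)-i\tau\Phi(t)}\,r\Bigl(\frac{\sigma s}L,\frac{\tau t}L\Bigr).
\end{equation}
By Lemma \ref{tilt}, $K[0]$ differs negligibly in trace norm from a matrix between $0$ and $1$. Lemmas \ref{growth} and \ref{trace} then show that $r\mapsto\PP_{K[r]}$ is bounded and Lipschitz on bounded subsets of $C^2$, uniformly in $N$.

For a smooth nowhere vanishing function $U$ on $\tilde J$ put
\[
r_U(u,v)=\frac{U(u)/U(v)-1}{2\pi i(u-v)} .
\]
Write $U=e^{\eta+i\psi}$ with $\eta$ even and $\psi$ odd, both complex. Off the diagonal, $S^0[\Phi]$ is itself the last term of \eqref{Kr} for $r=1/(2\pi i(u-v))$. It follows that $K[r_U]$ is the conjugate of $S^0[\Phi+\psi^L]$ by the diagonal matrix $\exp\eta^L$. Thus
\begin{equation}\label{gauge}
\PP_{K[r_U]}=\PP_{S^0[\Phi+\psi^L]}=:\PP_\psi .
\end{equation}
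Finally let $h_N(u)=H_N(u)-\Phi(Lu)/\pi+\frac14\in\Omega_J$.

\begin{prop}\label{isometry}
For each $r\in C^2(\tilde J^2)$, the image of $\PP_{K[r]}$ under $h_N$ converges weakly to a complex measure $\QQ_r$ that does not depend on the phase. For any two such functions,
\[
\|\PP_{K[r]}-\PP_{K[\tilde r]}\|\to\|\QQ_r-\QQ_{\tilde r}\| .
\]
\end{prop}
\begin{proof}
Give bounded sequences of measures on the configurations in $W$ the seminorm $\limsup_N\|\cdot\|$. Let $\mathcal S$ be the closed complex linear span of the sequences $\PP_\psi$ with $\psi\in C_c^\infty(\RR)$ real and odd. Steps 1 and 2 show that for each sequence in $\mathcal S$ the images under $h_N$ converge weakly, and the norms converge to the norm of the limit. This property passes to the closure, so finite combinations suffice. Step 3 shows that $\PP_{K[r]}\in\mathcal S$. Independence of the phase then follows by interleaving two sequences.

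\emph{Step 1: Gaussian shifts.} Let $\mathcal H$ be the Hilbert space of odd real functions with $\|\psi\|_{\mathcal H}^2=\pi^{-1}\int\psi|D|\psi<\infty$. For the wall reference process, the limits $\mathbf Y_\psi$ of $Y(g_\psi)$ have variance $\|\psi\|_{\mathcal H}^2$, so they extend isometrically to $\mathcal H$.

For $\varphi\in C_c^\infty(u_1,u_2)$ put $g(u)=\int_{|u|}^\infty\varphi$. By Lemma \ref{clt}, the pairing of
\[
\#\{\text{particles in }(0,uL]\}-\Phi(Lu)/\pi+\tfrac14
\]
with $\varphi$ is $Y(g)+o(1)$. This function represents $h_N$ in $\Omega_J$. Integration by parts shows that its limit has covariance \eqref{wallcov}, so the limit is the wall field $\bh$. Likewise $\EE[\langle\bh,\varphi\rangle\mathbf Y_\psi]=\pi^{-1}\int\varphi\psi$. Hence the closed span of the variables $\langle\bh,\varphi\rangle$ corresponds to the orthogonal complement in $\mathcal H$ of the functions vanishing on $J$.

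Given real odd $\psi\in C_c^\infty$, let $\psi^*$ be the element of least norm in $\mathcal H$ that agrees with $\psi$ on $J$. Then $\mathbf Y_{\psi^*}$ is measurable with respect to $\bh|_J$. By the Cameron--Martin formula,
\[
\mathbf Z_{\psi^*}=\exp\bigl(\mathbf Y_{\psi^*}-\tfrac12\|\psi^*\|_{\mathcal H}^2\bigr)
\]
is the density of the law $\mathbb G_\psi$ of $(\bh+\psi/\pi)|_J$ with respect to $\mathbb G_0$. Here no quotient by constants is taken.

The function $\psi^*-\psi$ vanishes on $\tilde J$. It is therefore a limit in $\mathcal H$ of odd functions in $C_c^\infty(\RR\setminus\tilde J)$, by the usual localisation, translation and mollification. After a Fourier cutoff we obtain odd $\psi_n\in\mathcal G$ with $\psi_n\to\psi^*$ in $\mathcal H$ and $\psi_n\to\psi$ in $C^3(\tilde J)$.

Tilt the wall reference process by the normalised density $e^{Y(g_{\psi_n})}/\EE e^{Y(g_{\psi_n})}$ and restrict it to $W$. By Lemma \ref{tilt} and Fact \ref{mult}, the result tends to $\PP_\psi$ in our seminorm as $n\to\infty$. For fixed $n$, Lemma \ref{clt} shows that the densities are bounded in $L^2$ and converge in law to $\mathbf Z_{\psi_n}$, jointly with each other and with the heights. Also $\mathbf Z_{\psi_n}\to\mathbf Z_{\psi^*}$ in $L^1$. It follows that the image of $\PP_\psi$ under $h_N$ converges to the image $\overline{\mathbb G}_\psi$ of $\mathbb G_\psi$ in $\Omega_J$. Since restriction to $W$ does not increase norms, it also follows that for finite sums
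\begin{equation}\label{unwrapped}
\limsup_N\Bigl\|\sum_ic_i\PP_{\psi^{(i)}}\Bigr\|\le\EE\Bigl|\sum_ic_i\mathbf Z_{\psi^{(i)*}}\Bigr|=\Bigl\|\sum_ic_i\mathbb G_{\psi^{(i)}}\Bigr\| .
\end{equation}
By weak lower semicontinuity, the lower limit is at least $\|\sum c_i\overline{\mathbb G}_{\psi^{(i)}}\|$. For $u_1=0$ the two bounds coincide.

\emph{Step 2: the integer constant.} Let $u_1>0$. Adding $j\pi$ to $\psi$ on $J$, with $j\in\ZZ$, does not change $\PP_\psi$, but it translates $\mathbb G_\psi$ by the constant $j$. So in \eqref{unwrapped} we may replace $\mu=\sum c_i\mathbb G_{\psi^{(i)}}$ by the average of $n$ consecutive integer translates. Identify $\RR\times\RR^{\mathbb N}$ with $\ZZ\times\Omega_J$, and split $\mu$ accordingly into measures $\mu_l$ on $\Omega_J$. The average has norm
\[
\frac1n\sum_{l\in\ZZ}\|\mu_{l+1}+\dots+\mu_{l+n}\|\longrightarrow\Bigl\|\sum_l\mu_l\Bigr\|\qquad(n\to\infty).
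\]
This limit, a special case of Reiter's averaging theorem, is clear if finitely many $\mu_l$ are non-zero and follows in general by truncation. The right side equals the lower bound from Step 1.

\emph{Step 3: all kernels.} For real odd $\psi_1,\psi_2$, the map $z\mapsto\PP_{\psi_1+z\psi_2}$ is entire and locally bounded uniformly in $N$. It takes values in $\mathcal S$ for real $z$, hence for all $z$ by the Hahn--Banach theorem. By \eqref{gauge}, $\PP_{K[r_U]}\in\mathcal S$ for every $U$.

We now use Cauchy's determinant, as in the boson--fermion correspondence and in \cite{BOS}. Take distinct non-real points $y_1,\dots,y_n,z_1,\dots,z_n$. For an $n\times n$ matrix $\mathsf B$ let
\[
r^{\mathsf B}(u,v)=\frac1{2\pi i}\sum_{j,l}\frac{\mathsf B_{jl}}{(u-z_j)(y_l-v)} .
\]
Then $K[r^{\mathsf B}]=K[0]+\mathsf X\mathsf B\mathsf Y$, where column $j$ of $\mathsf X$ depends only on $z_j$ and row $l$ of $\mathsf Y$ only on $y_l$. Let $\mathsf C_{lj}=1/(y_l-z_j)$. Bordering $\mathsf C$ by $u$ and $v$ and taking the Schur complement gives
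\[
r^{-\mathsf C^{-1}}=r_U,\qquad U(u)=\prod_j\frac{u-y_j}{u-z_j}.
\]
For a configuration $\xi$ put $\mathsf Z=\mathsf C-\mathsf Y(K[0]-1_{W\setminus\xi})^{-1}\mathsf X$. Then
\[
\PP_{K[r^{\mathsf B}]}(\xi)=\PP_{K[0]}(\xi)\det(1+\mathsf B\mathsf C-\mathsf B\mathsf Z),\qquad
\PP_{K[0]}(\xi)\det\mathsf Z=\PP_{K[r_U]}(\xi)\det\mathsf C .
\]
The second identity applies to every minor of $\mathsf Z$, with $U$ formed from the corresponding points. The determinant in the first is a linear combination of minors of $\mathsf Z$, with coefficients independent of $\xi$ and $N$. So $\PP_{K[r^{\mathsf B}]}$ is a fixed finite linear combination of measures $\PP_{K[r_U]}$. The resulting identity is polynomial in the entries of $K[0]$, so it also holds when the inverse does not exist.

Thus $\PP_{K[r^{\mathsf B}]}\in\mathcal S$. The closure of the functions $r^{\mathsf B}$ in $C^2(\tilde J^2)$ contains all polynomials, as one sees by expanding at large $y_l,z_j$. So they are dense, and continuity in $r$ finishes the proof.
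\end{proof}

\subsection{Proofs of the three theorems}
\begin{proof}[Proof of Theorem \ref{main}]
Take the phase $\Phi_N$ of the first ensemble. We claim that both kernels have the form $K[r_N]$ with $r_N$ bounded in $C^3(\tilde J^2)$.

The last term of \eqref{kernel} can be written as
\[
L^{-1}\sum_{\sigma,\tau}e^{i\sigma\Phi_N(s)-i\tau\Phi_N(t)}b_{\sigma\tau}(s/L,t/L),
\]
with $b_{\sigma\tau}=O(L/N)$ in $C^3([-u_2,u_2]^2)$. Since $K(s,t)=\frac12\sum\sigma\tau\Kh(\sigma s,\tau t)$, the kernel with wall is $K[r_N]$ for $r_N(u,v)=\frac12\sum\sigma\tau\,b_{\sigma\tau}(\sigma u,\tau v)$. If $u_1>0$, then $r$ may be prescribed independently on the four components of $\tilde J^2$. In particular $S[\Phi]=K[r_\infty]$, where $r_\infty(u,v)=-1_{uv<0}/(2\pi i(u-v))$. So $\Kh$ has the required form too. By part 3 of Proposition \ref{structure}, $\tilde\Phi_N=\Phi_N+\psi_N^L$ with $\psi_N$ bounded in $C^4$. This change of phase is absorbed in $r_N$ as in \eqref{gauge}, which proves the claim.

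Every subsequence has a further subsequence along which both functions $r_N$ converge in $C^2$. Proposition \ref{isometry} then proves the theorem for $m_N=\Phi_N(L\,\cdot)/\pi-\frac14$. Any other centring that gives tightness differs from this one by a relatively compact sequence in $\Omega_J$. Along a further subsequence it translates both limits by the same element, which preserves their distance.
\end{proof}

\begin{fact}[\cite{BD}]\label{BDfact}
Consider $n$-particle orthogonal polynomial ensembles with varying measures supported in a fixed compact interval. Suppose that, for every fixed $j$, the off-diagonal and diagonal recurrence coefficients of index $n+j$ tend to $a>0$ and $b$. For real $f\in C^1$, the centred sum $\sum f(x_i)$ is then asymptotically normal with variance $\sum_{j\ge1}jf_j^2$, where $f_j=\pi^{-1}\int_0^\pi f(b+2a\cos\vartheta)\cos j\vartheta\,\dd\vartheta$.
\end{fact}

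\begin{proof}[Proof of Theorem \ref{range}]
1. We may assume $\ell'\le2\ell$. By \eqref{kernel} and Lemma \ref{trace}, the matrix $\Kh(s,-t)$ on the window has trace norm $O((\ell'-\ell)/\ell)$. Apply Lemma \ref{growth}.

2. Take $L=\ell$ and $J=[1,\omega]$. Up to $o(1)$ in trace norm, the kernels are $K[0]$ and $S[\Phi]=K[r_\infty]$. The measure $\QQ_0$ is the law of the wall field, by Step 1 above. Adding a constant to $\Phi$ on the window does not change $S[\Phi]$ but shifts $h_N$. As $\QQ_{r_\infty}$ does not depend on the phase, it is invariant under all constant shifts. So its first coordinate is uniform and independent of the others. The others are limits of linear statistics supported in the window, and the free case of Lemma \ref{clt} identifies them. Hence $\QQ_{r_\infty}$ is the law of the free field, and the limit is $\mathcal D(\omega)$.

Let $g\ge0$ be a non-zero test function in $(1,\omega)$. The variances of the pairings of the two fields with $g'$ differ by $(2\pi^2)^{-1}\iint g(u)g(v)(u+v)^{-2}>0$. So $\mathcal D(\omega)>0$. For either field, the pairings with the derivatives of $g(2^{-j}\cdot)$, $j\ge0$, form a stationary Gaussian sequence with correlations tending to zero. Their empirical mean squares converge to different limits. So $\mathcal D(\omega)\to1$ as $\omega\to\infty$.

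For $\omega\downarrow1$ put $\epsilon=(\omega-1)/(\omega+1)$ and map $J$ affinely to $[-1,1]$. In terms of the Chebyshev polynomials $T_j$, the covariance \eqref{wallcov} becomes
\[
\frac1{2\pi^2}\Bigl[\log\frac4\epsilon+\sum_{j\ge1}\frac2jT_j(x)T_j(y)+\log\Bigl(1+\frac{\epsilon(x+y)}2\Bigr)\Bigr].
\]
Write the fields as $\sum c_jT_j$. The coefficients tend to zero almost surely. Such a series is determined by its restriction to $(-1,1)$, because a non-zero periodic distribution with finite support cannot have Fourier coefficients tending to zero. So we may compare the laws of the coefficients.

The last logarithm has Chebyshev coefficients $O((C\epsilon)^{i+j})$, and its constant coefficient is $O(\epsilon^2)$. Thus the covariances of $(\sqrt j\,c_j)_{j\ge1}$ for the two fields differ by $O(\epsilon^2)$ in Hilbert--Schmidt norm. By Pinsker's inequality their laws are at distance $O(\epsilon^2)$. Given these coefficients, $c_0$ for the wall field is normal with variance $(2\pi^2)^{-1}\log(4/\epsilon)+O(\epsilon^2)$. Modulo $1$, its density is a translate of $1+\frac\epsilon2\cos2\pi c_0+O(\epsilon^2)$. Therefore $\mathcal D(\omega)=\epsilon/(2\pi)+O(\epsilon^2)$.

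3. Take $L=N$. Modulo integer constants, $H_N(u)$ is minus the number of particles to the right of $x_N(u)$. Its pairings with test functions are linear statistics of functions that converge in $C^1$ and vanish to the left of a fixed positive point. By the Christoffel--Darboux formula, a variance is at most a constant times the squared Lipschitz norm. So we may replace these functions by their limits in the centred statistics.

For $\Ph$, Fact \ref{BDfact} gives the field $\widehat{\mathbf g}$. In the variable $x^2=\frac12\beta^2(1+\cos2\vartheta)$, $\Ps$ is the orthogonal polynomial ensemble of the polynomials $p_{2j+1}(x)/x$. Their recurrence coefficients near index $k$ tend to $\beta^2/4$ and $\beta^2/2$. So Fact \ref{BDfact} gives the centred part of $\mathbf g^{\rm sym}$.

It remains to compare the means. By \eqref{CD}, $\Kh(x,-x)=-a_{2k}w(x)p_{2k}(x)p_{2k-1}(x)/x$. The recurrence gives
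\[
\sum_xf(x)w(x)p_{2k}(x)p_{2k-1}(x)\to\frac1\pi\int_0^\pi f(\beta\cos\vartheta)\cos\vartheta\,\dd\vartheta
\]
for polynomial $f$, and hence for continuous $f$. So the mean height under $\Ps$ minus that under $\Ph$ tends to $-\vartheta/2\pi$ as a distribution. Now apply Theorem \ref{main}. The limit is positive because this difference of means is not constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wall}]
By Proposition \ref{structure}, $\Phi_N(\zeta_N)=\pi/2$. Since $\Phi_N$ is odd and $\Phi_N'''=O(N^{-2})$, we get $\theta_N=\Phi_N'(0)+O(N^{-2})\to\pi\rho(0)$.

Replacing $E_N$ by $E_N(0,0)$ in \eqref{kernel} costs $O(L^2/N^2)$ in trace norm on $[-L,L]$, by Lemma \ref{trace}. The remaining term is a multiple of $\cos\Phi_N(s)\cos\Phi_N(t)$. It is even in $t$ and cancels in $K$. So on $(0,L]$
\begin{equation}\label{second}
\|K-S^0[\Phi_N]\|_1\le CL^2/N^2 .
\end{equation}
The function $\Phi_N(Lu)-\theta_NLu$ is $O(L^3/N^2)$ in $C^3[-1,1]$. Lemmas \ref{growth} and \ref{trace} give \eqref{upper} for $L^3\le N^2$, and otherwise it is trivial.

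Now take $J=[0,1]$, the phase $\theta s$, and an odd polynomial $\psi=\sum c_jT_j$. Its extension $\psi^*$ of least norm is the boundary value of $\Re\sum c_j(z-\sqrt{z^2-1})^j$, because this harmonic function has zero normal derivative off $[-1,1]$. Its Dirichlet integral over the upper half plane is $\frac\pi2\sum jc_j^2$, so $\|\psi^*\|_{\mathcal H}^2=\frac12\sum jc_j^2$. Normalise this to $1$. By Proposition \ref{isometry} and its Step 1,
\[
\tfrac12\|\PP_{\sigma\psi}-\PP_0\|\to\erf(\sigma/\sqrt8)\qquad\text{for fixed }\sigma>0 .
\]
By Lemmas \ref{growth} and \ref{trace}, the left side is $\sigma b_N+O(\sigma^2)$ uniformly in $N$, where $b_N$ is half the norm of the derivative at $\sigma=0$. Letting $N\to\infty$ and then $\sigma\to0$ gives $b_N\to(2\pi)^{-1/2}$. Hence
\begin{equation}\label{ratio}
\tfrac12\|\PP_{\sigma_N\psi}-\PP_0\|\sim\erf(\sigma_N/\sqrt8)
\end{equation}
for every bounded positive sequence $\sigma_N$.

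Assume $\kappa\ne0$. For any sequences $L\to\infty$ and $\theta\in[0,\pi]$ put
\[
\delta_1=(\theta_N-\theta)L,\qquad\delta_3=\frac{\pi\varrho''(0)L^3}{6N^2},\qquad
\sigma(L)^2=\frac12\Bigl[\Bigl(\delta_1+\frac34\delta_3\Bigr)^2+\frac3{16}\delta_3^2\Bigr].
\]
Then $\sigma(L)\asymp|\delta_1|+|\delta_3|$ is the least norm of an extension of $\delta_1u+\delta_3u^3$. We claim that $d_N(L,\theta)\sim\erf(\sigma(L)/\sqrt8)$. Taking $\delta_1=0$, or minimising over $\delta_1$, then gives \eqref{profile}. It suffices to check the claim along subsequences of the following three kinds.

Suppose $\sigma(L)$ is bounded. Then $L=O(N^{2/3})$, $\theta\to\pi\rho(0)$, and
\[
\Phi_N(Lu)-\theta Lu=\delta_1u+\delta_3u^3+o(|\delta_3|)\quad\text{in }C^3[-1,1].
\]
The error in \eqref{second} is also $o(|\delta_3|)$. Along a further subsequence $(\delta_1u+\delta_3u^3)/\sigma(L)$ converges, and \eqref{ratio} proves the claim.

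Suppose $\sigma(L)\to\infty$ and $\theta-\theta_N\to0$. Fix $M$, and let $L'\le L$ be the least integer with $\sigma(L')\ge M$. Then $L'\to\infty$ and $\sigma(L')$ is bounded. Distances increase with the window, so $\liminf d_N(L,\theta)\ge\erf(M/\sqrt8)$ for every $M$.

Suppose finally that $|\theta-\theta_N|\ge c$, and take $L'=\min(L,\lfloor N^{1/3}\rfloor)$. By \eqref{upper} we may replace the ensemble on $(0,L']$ by the process $S^0_{\theta_N}$. Under $S^0_\theta$ the number of particles there has mean $L'\theta/\pi+O(\log L')$ and variance at most $L'$. Chebyshev's inequality gives $d_N(L,\theta)\to1$.
\end{proof}

\section{Proofs of the tiling results}\label{hexproofs}
\subsection{The Hahn weight}
Take $N=k$ and $x=s/k$, so that $\nu_N(x)=kx$. Extend \eqref{hahn} by the Gamma function and divide by $w(0)$. Stirling's formula gives (A2) on $|\Re x|<\min(\alpha_1,\alpha_2)$.

We check (A3) by the spectral projection method of Borodin and Olshanski \cite{BO}; the local limits of the Hahn ensemble are also in \cite{Gor}. The operator
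\[
\mathcal Lp(s)=(n_1-s)(n_2-s)\bigl(p(s+1)-p(s)\bigr)+(n_1+s)(n_2+s)\bigl(p(s-1)-p(s)\bigr)
\]
is symmetric in $\ell^2(w)$ and does not raise degrees. So $\mathcal Lp_n=\lambda_np_n$ as polynomials in $s$, with the decreasing eigenvalues $\lambda_n=n(n-1-2n_1-2n_2)$. Thus $\Kh$ is the positive spectral projection of $k^{-2}(w^{1/2}\mathcal Lw^{-1/2}-\lambda_{2k})$. Recentred at a node $s$ with $s/k\to x$, these uniformly bounded Jacobi matrices converge strongly to the convolution with symbol
\[
2\sqrt{(\alpha_1^2-x^2)(\alpha_2^2-x^2)}\,\cos\xi-2(x^2+\gamma).
\]
The limit has no eigenvalues, so the projections converge strongly. Since
\[
(\alpha_1^2-x^2)(\alpha_2^2-x^2)-(x^2+\gamma)^2=\lambda^2(\beta^2-x^2),
\]
we have $\beta\le\min(\alpha_1,\alpha_2)$, and (A3) holds on $(-\beta,\beta)$ with
\begin{equation}\label{density}
\cos\pi\rho(x)=\frac{x^2+\gamma}{\sqrt{(\alpha_1^2-x^2)(\alpha_2^2-x^2)}} .
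\end{equation}

\subsection{The parameters}
The $p_n$ are Hahn polynomials with both parameters equal to $-n_1-n_2-1$. By \cite[Section 1.5]{KS}, their recurrence coefficients in the variable $x$ satisfy
\[
k^2a_n^2=\frac{n(2n_1+1-n)(2n_2+1-n)(2n_1+2n_2+2-n)}{4(2n_1+2n_2+1-2n)(2n_1+2n_2+3-2n)} .
\]
Hence $a_{2k+j}\to\beta/2$, and Theorem \ref{hexrange} follows from Theorem \ref{range}.

Expanding \eqref{density} at $0$ gives
\[
\pi\rho''(0)=-\frac{2+\gamma(\alpha_1^{-2}+\alpha_2^{-2})}{2\sqrt{(1+\lambda)\mu_1\mu_2}},
\]
which yields the stated $\kappa$. As $p_{2k}$ is even, the difference equation at $s=0$ reads $p_{2k}(1)/p_{2k}(0)=1+\lambda_{2k}/(2n_1n_2)$. Also $w(1)/w(0)=n_1n_2/((n_1+1)(n_2+1))$. By part 2 of Proposition \ref{structure},
\begin{align*}
\cos\Phi_N'(0)&=\frac{2n_1n_2+\lambda_{2k}}{2\sqrt{n_1(n_1+1)n_2(n_2+1)}}+O(k^{-2})\\
&=1-\frac{2(2k+\frac12)(2k+2R-\frac12)}{(2k+m)(2k+2R-m)}+O(k^{-2}).
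\end{align*}
So the stated $\theta_N$ is within $O(k^{-2})$ of $\pi/(2\zeta_N)$. This proves Theorem \ref{hexwall}.\qed

\section{Conclusion}
Inside a band around the wall, total variation distances between ensembles with comparable weights are determined by the limiting height fields. This extends the results of \cite{Sch} for such a band from finitely many nodes to macroscopic windows, under local assumptions. It also shows that the agreement of the two ensembles away from the wall fails on mesoscopic windows as long as their distance from it, and for tilings on macroscopic windows too.

Windows reaching a band edge, non-analytic weights and several lines of a tiling at once are not covered. When $\varrho''(0)=0$, Theorem \ref{wall} gives only the upper bound \eqref{upper}. It would be interesting to know whether Theorem \ref{main} has an analogue for two-dimensional regions of the half-hexagon.

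\end{document}
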